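# Approximating minimum weight congruent disk cover in $N^{O(\frac1\epsilon\log\frac1\epsilon)}$ time

Claude

*Autonomous unpublished manuscript*

**Abstract** Given $n$ weighted congruent disks and $m$ points in the plane, we seek a lightest subset of the disks that covers all the points. With $N=n+m$, we give a deterministic $(1+\epsilon)$-approximation algorithm that runs in $N^{O(\frac1\epsilon\log\frac1\epsilon)}$ time. The coordinates, the common radius and the positive weights are arbitrary. Liao and Hu obtained the exponent $O(\frac1{\epsilon^2}\log^2\frac1\epsilon)$ for unit weights, integer points and constant radius. The best exponents we know of in later work are $O(1/\epsilon^2)$ for unit weights and $O(1/\epsilon^9)$ for arbitrary weights. Under Gap-ETH, our exponent is optimal up to the factor $\log\frac1\epsilon$. The method also gives approximation schemes for weighted partial cover and budgeted maximum coverage with congruent disks.

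**Keywords** Minimum weight disk cover · Polynomial time approximation scheme · Partial cover · Budgeted coverage

## 1 Introduction

Let $\mathcal P$ be a set of $m$ points and $\mathcal D$ a set of $n$ closed disks of a common radius $r$ in the plane. Each disk has a positive weight. The *minimum weight congruent disk cover* problem asks for a subset of $\mathcal D$ of least total weight whose union contains $\mathcal P$. We write $N=n+m$.

The problem is NP-hard already for unit weights (Masuyama et al. 1981). The main theorem of Liao and Hu (2010) gives a $(1+\epsilon)$-approximation in $O(mn^{O(\frac1{\epsilon^2}\log^2\frac1\epsilon)})$ time when the weights are equal, the points have integer coordinates and $r$ is constant. The last two assumptions bound the number of points in a neighborhood, so that a neighborhood can be solved by enumeration.

In a wireless network, the disks are the ranges of candidate transmitters, the points are clients, and the weights are costs. Clients may be densely clustered and costs may vary widely, so a small area can require arbitrarily many disks. We remove all three assumptions and reduce the exponent to the square root of the one above.

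### 1.1 Related work

For unit weights, the local search of Mustafa and Ray (2010) gives a $(1+\epsilon)$-approximation in $N^{O(1/\epsilon^2)}$ time. For weighted congruent disks, Ambühl et al. (2006) obtained a constant ratio. Li and Jin (2015) gave the first polynomial time approximation scheme (PTAS), with running time $N^{O(1/\epsilon^9)}$. Theirs is the closest earlier result, and we know of no faster scheme in the literature. For weighted disks of arbitrary radii, Mustafa et al. (2015) gave a quasi polynomial scheme.

Minimum dominating set in unit disk graphs, with the disks given, is a special case of our problem. Under the Gap Exponential Time Hypothesis (Gap-ETH), there is a constant $c>0$ such that this case has no PTAS running in $N^{c/\epsilon}$ time, even for unit weights (Cáceres et al. 2026, Theorem 2, building on Marx 2007).

Two variants allow uncovered points. Weighted partial cover by disks has a constant factor approximation (Inamdar and Varadarajan 2018). Maximum coverage by disks has a PTAS for unit weights (Chaplick et al. 2018). With arbitrary weights and a budget, Bhore et al. (2026) obtain the ratio $1-1/e+\Omega(1)$, which is the best we know of even for congruent disks.

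### 1.2 Summary of results

Let $\Delta$ be the largest number of points of $\mathcal P$ in an axis-parallel square of side $r$. Our main result, Theorem 7, is a deterministic $(1+\epsilon)$-approximation for minimum weight congruent disk cover with running time
$$O(N\log N)+N\,(\Delta/\epsilon)^{O(\frac1\epsilon\log\frac1\epsilon)},$$
and never more than $N^{O(\frac1\epsilon\log\frac1\epsilon)}$. The table compares the exponents for congruent disks.

| Reference | Weights | Restrictions | Exponent of $N$ |
|---|---|---|---|
| Liao and Hu (2010), main theorem | unit | integer points, constant $r$ | $O(\epsilon^{-2}\log^2\epsilon^{-1})$ |
| Mustafa and Ray (2010) | unit | none | $O(\epsilon^{-2})$ |
| Li and Jin (2015) | arbitrary | none | $O(\epsilon^{-9})$ |
| **Theorem 7** | arbitrary | none | $O(\epsilon^{-1}\log\epsilon^{-1})$ |
| Lower bound under Gap-ETH | unit | none | $\Omega(\epsilon^{-1})$ |

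In the setting of Liao and Hu, $\Delta$ is constant, so the time is $O(N\log N)$ for each fixed $\epsilon$. For constant $\Delta$, such a bound can also be obtained by classical shifting (see Hunt et al. 1998). The contribution here is the bound for unrestricted $\Delta$.

The running time $N^{O(\frac1\epsilon\log\frac1\epsilon)}$ also holds for weighted dominating set in unit disk graphs with given coordinates, and for weighted partial cover and budgeted maximum coverage with congruent disks (Theorems 8–10). To our knowledge, no PTAS has been published for the last two problems.

Several ingredients come from earlier work:

- The reduction to blocks is the shifting strategy of Hochbaum and Maass (1985).
- Treating expensive disks separately, and buying a few cheap disks to simplify the rest, is the plan of Li and Jin (2015).
- Sweeping several strips at once follows Erlebach and Mihalák (2009) and Erlebach and van Leeuwen (2010).
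- Recursion over polygons cut out by sampled separators follows Adamaszek et al. (2019) and Mustafa et al. (2015), with sampling in the style of Clarkson and Shor (1989).

Two steps are new. An extremal choice of the bought disks reduces the problem on cheap disks to independent strip problems. The polygon recursion is then used only to eliminate the expensive disks, so its depth is $O(\log\frac1\epsilon)$ instead of $O(\log N)$.

### 1.3 Paper organization

Section 2 fixes the notation and the problems. Section 3 develops the main algorithm and then its extensions. Section 4 states what remains open.

## 2 Preliminaries

### 2.1 Notations and definitions

We scale the plane so that $r=1$, and assume $0<\epsilon\le\frac12$. The weight of a disk or a set of disks is $w(\cdot)$. Running times refer to the real RAM with the floor function. Constants depending only on $\epsilon$, such as the cosines of fixed angles, are regarded as given.

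We use the following theorem of Djidjev (2000). *If the vertices of a planar graph have nonnegative costs and masses, then there is a vertex set of total cost $O\big((\sum_v\mathrm{cost}(v)^2)^{1/2}\big)$ whose removal leaves no component with more than $2/3$ of the total mass.* The fraction $2/3$ may be replaced by $1/16$: for seven rounds, apply the theorem to each of the at most 16 components that are still too large.

### 2.2 Problem formulation

Each problem is given points $\mathcal P$ and congruent disks $\mathcal D$ with positive weights.

**Minimum weight congruent disk cover problem:** Find a lightest subset of $\mathcal D$ covering $\mathcal P$.

**Weighted partial cover problem:** Given an integer $q$, find a lightest subset of $\mathcal D$ covering at least $q$ points.

**Budgeted maximum coverage problem:** Given $\beta\ge0$, find a subset of $\mathcal D$ of weight at most $\beta$ covering as many points as possible.

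We assume that the first two are feasible.

## 3 The algorithms

The algorithm works in square blocks of side $O(1/\epsilon)$. In a block, a weight threshold separates *light* disks from *heavy* ones. The threshold is low enough that $\mathrm{poly}(1/\epsilon)$ light disks cost little, and high enough that an optimal cover contains only $\mathrm{poly}(1/\epsilon)$ heavy disks.

We first construct a subroutine for covering with light disks. A dynamic program then divides the block into parts that need no further heavy disks, while remembering only $O(\frac1\epsilon\log\frac1\epsilon)$ objects at a time.

### 3.1 The main algorithm

The parameters are as follows.

- $k=\max\{100,\lceil13/\epsilon\rceil\}$ controls the accuracy.
- $\gamma=1/k^2$ is an angular tolerance.
- $\eta=\gamma/5$ is the diameter of the cells of a fine square grid.
- $H=O(k^{14})$ bounds the number of light disks bought in advance.
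- $K=O(k\log k)$ bounds the description of a state of the dynamic program.

**Blocks.** For $a\in\{0,\dots,k-1\}$, the lines $x\equiv2a$ and $y\equiv2a\pmod{2k}$ divide the plane into half-open blocks of side $2k$. A disk meets two columns of blocks for only one value of $a$, and likewise for rows. Summed over all $a$, it therefore meets at most $k+3$ blocks. Applying this to the disks of an optimal cover gives the following.

**Observation 1** *For some $a$, the optimal weights for covering the points of the individual blocks sum to at most $1+3/k$ times the optimal weight for $\mathcal P$.*

Fix a block and let $P\neq\emptyset$ be its point set, so $|P|\le4k^2\Delta$. Discard the disks that miss $P$. Among disks covering the same subset of $P$, keep only a lightest one. There are $O(|P|^2)$ such subsets, since that is the complexity of the arrangement of unit circles around $P$. The remaining disks have distinct centers, and the number of points and disks is $M=(k\Delta)^{O(1)}$.

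Let $\mathcal O$ be an optimal cover of $P$. We try all values $W=2^iw(D)$, where $D$ is a disk and $0\le i\le\log_2M$. One of them satisfies $w(\mathcal O)/2<W\le w(\mathcal O)$, and we analyze that one. Call a disk *light* if its weight is at most $W/(kH)$, and *heavy* otherwise. Then
$$\text{any $H$ light disks weigh at most } w(\mathcal O)/k,\qquad \mathcal O\text{ has fewer than }2kH\text{ heavy disks.}\tag{1}$$

**Light disks.** An *incidence* is a segment of length at most 1 that joins a point of $P$ to the center of a light disk.

**Lemma 2** *In $(kM)^{O(1)}$ time one can find a set $G$ of at most $H=O(k^{14})$ light disks with the following property. Let $P'$ be the set of points of $P$ not covered by $G$, and consider the incidences whose point is in $P'$. Each has length greater than $1-\eta$. If two of them share their point or their center, their supporting lines form an angle of at most $2\gamma$.*

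*Proof* Take a grid whose cells have diameter $\eta$. For each cell containing the center of a light disk, put one such disk into $G$. The length bound follows from the triangle inequality.

A *bend* is a triple $(a;b,b')$ such that $ab$ and $ab'$ are incidences and $|\det(b-a,b'-a)|\ge\gamma$. Here either the apex $a$ is a point and $b,b'$ are centers, or $a$ is a center and $b,b'$ are points. The *type* of a bend records which case holds, together with the cells of $a$, $b$ and $b'$. There are $O(k^2\eta^{-6})=O(k^{14})$ types.

For each type that occurs, fix one bend $(a_0;b_0,b_0')$ and put $u=b_0-a_0$ and $v=b'_0-a_0$. We claim:

(∗) If $(a;b,b')$ has this type, $a'$ lies in the cell of $a$, and $\langle a'-a,u+v\rangle\ge0$, then $a'$ is within distance 1 of $b$ or of $b'$.

Let $z=a'-a$. By symmetry, assume $\langle z,u\rangle\ge\langle z,v\rangle$. The sum of these two numbers is nonnegative, so $|\langle z,v\rangle|\le\langle z,u\rangle$. Hence
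$$\gamma|z|\le|\det(u,v)|\,|z|=\big|\langle z,u\rangle v-\langle z,v\rangle u\big|\le2\langle z,u\rangle .$$
Since $|(b-a)-u|\le2\eta$, we obtain
$$|b-a'|^2=|b-a|^2-2\langle z,b-a\rangle+|z|^2\le1-\gamma|z|+4\eta|z|+\eta|z|=1.$$
This proves (∗).

If the apexes of the type are points, choose a bend of the type minimizing $\langle a,u+v\rangle$, and add its two disks to $G$. By (∗), they cover every apex of the type. If the apexes are centers, choose the apex maximizing $\langle a,u+v\rangle$, and add its disk to $G$. By (∗), this disk covers one of the two points of every bend of the type.

Thus no bend has all its points in $P'$. The angle in the lemma therefore has sine less than $\gamma/(1-\eta)^2$, so it is at most $2\gamma$. □

We will use Lemma 2 to reach the following situation, which can be solved exactly.

**Lemma 3** *Consider $s$ disjoint closed vertical strips and the $s+1$ open gaps that form their complement. Let $Q\subseteq P$ lie in the strips. Suppose that every light disk covering a point $p\in Q$ has its center in one of the two gaps adjacent to the strip of $p$. Then a lightest cover of $Q$ by light disks can be found in $M^{O(s)}$ time.*

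*Proof* Sort the points of each strip by height. A configuration specifies a finished prefix of each strip, and a current disk, or none, for each gap. There are two kinds of moves:

- Make a light disk the current disk of the gap containing its center, and pay its weight.
- Finish the next point of a strip, at no cost, if a current disk covers it.

We compute a shortest path from the empty configuration to one in which all points are finished. The disks on such a path cover $Q$. It remains to show that every light cover $\mathcal S$ gives a path of cost at most $w(\mathcal S)$.

If $p\in Q$ is covered by a disk of $\mathcal S$ from the gap on its left, assign $p$ to the disk of $\mathcal S$ in that gap that reaches farthest right at height $y(p)$. Otherwise use the right gap symmetrically. Break ties by a fixed order of the disks. The assigned disk covers $p$.

This assignment is monotone. That is, suppose that $p$ precedes $p'$ in a strip and that they are assigned to distinct disks $D,D'$ of the same gap. Then the centers satisfy $y(D)<y(D')$.

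To see this, say that the gap is on the left. The tie rule gives $y(p)<y(p')$. Also $y(D)\ne y(D')$, since otherwise one of the two disks would reach strictly farther at every height. The reach of $D$ at height $y$ is $\rho_D(y)=x(D)+\sqrt{1-(y-y(D))^2}$. Suppose $y(D')<y(D)$. Then both $y(p)$ and $y(p')$ lie in $[y(D)-1,\,y(D')+1]$, where $\rho_D-\rho_{D'}$ is strictly increasing by concavity. This difference is nonnegative at $y(p)$, so it is positive at $y(p')$. That contradicts the assignment of $p'$.

Now let each gap run through its disks of $\mathcal S$ in order of center height. A gap advances when its current disk, if any, has no unfinished assigned point. A strip advances when the disk assigned to its next point is current. Each disk is paid for at most once.

Suppose this process halts with an unfinished strip. Every unfinished strip waits for an adjacent gap to advance. That gap in turn waits for an adjacent unfinished strip, which contains a point assigned to its current disk. Strips and gaps form a path, so some strip and some gap wait for each other. The next point of this strip is assigned to a later disk of the gap, while a later point is assigned to the current disk. This contradicts monotonicity. □

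**Lemma 4** *For each $(i,j)\in\{0,\dots,k-1\}^2$ there are numbers $\nu_{ij}(D)\ge1$, for the light disks $D$, and a function $g_{ij}$ on the subsets of $P'$, with these properties.*

1. *The value $g_{ij}(Q)$ is computable in $M^{O(k)}$ time. If it is finite, a cover of $Q$ of at most that weight is found as well.*
2. *If a set $\mathcal S$ of light disks covers $Q$, then $g_{ij}(Q)\le\sum_{D\in\mathcal S}\nu_{ij}(D)w(D)$.*
3. *For every light disk $D$, the average of $\nu_{ij}(D)$ over $(i,j)$ is at most $1+5/k$.*

*Proof* For every $p\in P'$ that has an incidence, fix one, and let $\alpha(p)\in\mathbb R/\pi\mathbb Z$ be its direction. Cut $\mathbb R/\pi\mathbb Z$ into $k$ half-open arcs at the angles $\pi i/k^2+\pi\ell/k$, $\ell\in\mathbb Z$. For an arc $A$, let $e_A$ be a unit vector in the direction of its midpoint. The *class* of $p$ is the pair $(A,t)$ given by
$$\alpha(p)\in A,\qquad t=\lfloor2\langle p,e_A\rangle+j/k\rfloor\bmod4 .$$

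Let $g_{ij}(Q)$ be the sum, over all classes, of the least weight of a light cover of the points of $Q$ in that class. Set $g_{ij}(Q)=\infty$ if a point of $Q$ has no incidence. Let $\nu_{ij}(D)$ be the number of classes in which $D$ covers a point, or 1 if there are none. Property 2 is immediate.

Consider an incidence $pc$ with $p\in P'$ and $\alpha(p)\in A$. By Lemma 2, its line makes an angle of at most $\pi/(2k)+2\gamma\le2/k$ with $e_A$. With $\zeta=3/k^2$, this gives
$$1-\zeta\le(1-\eta)\cos(2/k)\le|\langle p-c,e_A\rangle|\le1.\tag{2}$$

For the class $(A,t)$, use $x(z)=\langle z,e_A\rangle+j/(2k)-t/2$ as the horizontal coordinate. The points of the class lie in $O(k)$ consecutive strips $2\ell\le x\le2\ell+\frac12$. By (2), a light disk covering one of these points has its center in an adjacent gap. Lemma 3 now gives property 1.

For property 3, let $c$ be the center of $D$. We may assume that $D$ meets $P'$. By Lemma 2, every $\alpha(p)$ with $p\in D\cap P'$ is within $4\gamma$ of the direction of one fixed incidence between $c$ and $P'$. These values thus lie in an interval of length $8/k^2$, which contains at most three multiples of $\pi/k^2$. So they meet at most two arcs, and only one arc for all but three values of $i$.

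Fix $i$ and an arc $A$. By (2), the values $2\langle p,e_A\rangle$, for $p\in D\cap P'$ with $\alpha(p)\in A$, are within $2\zeta$ of $2\langle c,e_A\rangle+2$ modulo 4. Since $4\zeta<1/k$, they give at most two values of $t$, and they give two for at most one $j$. The average of $\nu_{ij}(D)$ is therefore at most $(1+3/k)(1+1/k)\le1+5/k$. □

We try all pairs $(i,j)$. Put $\tilde w(D)=\nu_{ij}(D)w(D)$ for light disks and $\tilde w(D)=w(D)$ for heavy disks. For the analysis, fix a pair with
$$\tilde w(\mathcal O)\le(1+5/k)\,w(\mathcal O),\tag{3}$$
and write $g=g_{ij}$.

**The dynamic program.** We return to the original coordinates. A *basic set* is the intersection of $P'$ with a vertical slab and a halfplane. There are $O(M^4)$ basic sets. A *state* is a pair $(X,F)$, where $X$ is a symmetric difference of at most $K$ basic sets and $F$ is a set of at most $K$ disks. The disks of $F$ are regarded as already bought. Define
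$$f_0(X,F)=g\big(X\setminus\textstyle\bigcup F\big),$$
$$f_{t+1}(X,F)=\min\Big\{f_t(X,F),\ \min\big[w((F_1\cup F_2)\setminus F)+f_t(X_1,F_1)+f_t(X_2,F_2)\big]\Big\}.\tag{4}$$
The inner minimum is over all pairs of states such that $X$ is the disjoint union of $X_1$ and $X_2$. Empty sets are allowed.

By induction, each finite value $f_t(X,F)$ comes with disks of at most that weight which, together with $F$, cover $X$. We run $T=k^{O(1)}$ rounds and return $G$ together with the cover for $f_T(P',\emptyset)$. This takes $k^{O(1)}M^{O(K)}$ time.

**Regions.** The following construction bounds $f_T(P',\emptyset)$. It is used only in the analysis.

Assign each point of $P'$ to the disk of $\mathcal O$ with the nearest center, breaking ties by a fixed order of the disks. Since the disks are congruent, the assigned disk covers the point. Ignore disks that receive no point. The sets assigned to two disks lie in complementary halfplanes, one closed and one open, so their convex hulls are disjoint.

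Enlarge these hulls slightly to pairwise disjoint convex polygons $T_D$ that contain their assigned points in the interior. The *spine* of $D$ is the segment joining the leftmost and rightmost vertices of $T_D$, and $D$ is its *owner*. The vertical lines through spine endpoints are *guide lines*. We choose the polygons generically, so that each guide line contains only one spine endpoint and no point of $P'$ lies on a spine or a guide line.

Let $\Omega$ be an axis-parallel rectangle containing $P'$ and all the polygons in its interior. The spines and guide lines cut $\Omega$ into open faces. A *region* is the closure of a union of these faces.

A *corner* of a region $R$ is a boundary point near which $R$ is not a halfplane. The corners divide the boundary into *edges*. A *piece* of $R$ is a connected component of the intersection of a spine with the interior of $R$. A piece inherits the owner of its spine, the owner's weight $\tilde w$, and the label light or heavy.

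Every piece will be marked *paid* or *unpaid*. For a marked region $R$, define:

- $b(R)$, the number of corners plus the number of paid pieces;
- $h(R)$, the number of unpaid heavy pieces;
- $\omega(R)$, the total weight $\tilde w$ of the unpaid pieces;
- $F(R)$, the set of owners of paid pieces and of spines that contain an edge of $R$.

**Observation 5** *If $R$ has $v$ corners, then $P'\cap R$ is a symmetric difference of at most $v$ basic sets. Moreover, $|F(R)|\le b(R)$. If $h(R)=0$, then $f_0(P'\cap R,F(R))\le\omega(R)$.*

*Proof* A corner is an end of at most two nonvertical edges, so there are at most $v$ such edges. A point of $P'$ lies in $R$ exactly when it is vertically below an odd number of them. This proves the first two statements.

Let $p\in P'\cap R$ be assigned to $D$. The vertical segment from $p$ to the spine of $D$ stays in $T_D$, so it meets no other spine and no guide line. Its end on the spine therefore lies in $R$, either on a piece or on a nonvertical edge. Hence $D\in F(R)$ or $D$ owns an unpaid piece. If $h(R)=0$, all unpaid pieces are light, and property 2 of Lemma 4 applies. □

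**Lemma 6** *There are absolute constants $B,C\ge4$ such that the following holds for every $\kappa\ge C$. Let $R$ be a marked region with $b(R)\le B\kappa$ and $1\le h(R)\le2^\kappa$. Then $R$ can be divided into $O(\kappa^2)$ marked regions $R_1,R_2,\dots$ with disjoint interiors, and a set $U$ of at most $B\kappa$ unpaid pieces of $R$ can be chosen, so that:*

*(a) $b(R_i)\le B\kappa$, and every union of some of the $R_i$ has at most $2B\kappa$ corners;*

*(b) every disk of $F(R_i)$ belongs to $F(R)$ or owns a piece of $U$;*

*(c) $h(R_i)\le h(R)/2$;*

*(d) $\tilde w(U)+\sum_i\omega(R_i)\le(1+C/\kappa)\,\omega(R)$.*

*Proof* We will have $C\ge B$, so $b(R)\le\kappa^2$. Write $h=h(R)$. For an unpaid piece $\sigma$, let $\mu(\sigma)=\tilde w(\sigma)/\omega(R)$, with $1/h$ added if $\sigma$ is heavy. These values sum to 2.

*Sampling.* Sample every paid piece. Sample each unpaid piece independently with probability $\min\{1,\kappa^2\mu(\sigma)\}$. The expected sample size is at most $3\kappa^2$.

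From each corner of $R$, draw the maximal open vertical segments, upward and downward, that stay in the interior of $R$ and avoid the sampled pieces. Call them *corner walls*. Draw *piece walls* in the same way from each end of a sampled piece that lies in the interior of $R$.

This is the usual vertical decomposition of $R$ into open trapezoids, whose number is linear in the number of corners and sampled pieces. The top of a trapezoid lies along a single edge or sampled piece, and so does its bottom. Each wall borders two trapezoids. A trapezoid borders at most four piece walls, because a guide line contains only one spine endpoint.

The *load* $\lambda$ of a wall is the total $\mu$-value of the pieces that it meets. List the pieces along the ray on which the wall is drawn. If $\lambda>x$, then the shortest prefix of $\mu$-value greater than $x$ is entirely unsampled, which has probability at most $e^{-\kappa^2x}$. Thus $\mathbb E[\kappa^2\lambda]\le1$ and $\mathbb E[(\kappa^2\lambda)^2]\le2$. For a piece wall, these bounds hold conditionally on its own piece being sampled.

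By Markov's inequality, with probability at least $5/8$ there are at most $24\kappa^2$ sampled pieces and
$$\sum_{\text{piece walls}}(\kappa^2\lambda)^2\le192\kappa^2,\qquad\sum_{\text{corner walls}}\lambda\le\frac{16B}\kappa.\tag{5}$$

Before sampling, fix on each unpaid heavy piece an *anchor*, which is a point on no guide line. Trapezoids with vertical sides cut out $O(h^6)$ subsets of the anchors. For a given set of more than $h/4$ anchors, the probability that none of their pieces is sampled is at most $e^{-\kappa^2/4}$. Since $h\le2^\kappa$, the union bound is below $1/8$ when $C$ is large.

We may therefore fix a sample of size at most $24\kappa^2$ that satisfies (5) and for which no trapezoid contains more than $h/4$ anchors.

*Separation.* Form a graph whose vertices are the trapezoids and the sampled pieces. Join two trapezoids if they share a wall. Join a trapezoid to the sampled pieces along its top and bottom. The graph is planar, as one sees by thickening the pieces slightly.

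Give each piece cost 1. Give each trapezoid cost 1 plus $\kappa^2$ times the total load of its piece walls. By (5), the squared costs sum to $O(\kappa^2)$, with a constant independent of $B$ and $C$.

We use two mass distributions. The first counts the anchors in each trapezoid or piece. In the second, each paid piece has mass 1, and each corner of $R$ gives mass 1 to each of the at most four trapezoids touching it. The second distribution has total mass at most $4B\kappa$.

Apply Djidjev's theorem to both distributions, and let $Y$ be the union of the two separators. Its cost is at most $c\kappa$, where $c\ge1$ is independent of $B$ and $C$. In particular, $|Y|\le c\kappa$. Each remaining component has at most $h/16$ anchors and second mass at most $B\kappa/4$. Set $B=20c$, and take $C\ge4(c+16B)$.

Each trapezoid of $Y$ gives one region $R_i$, namely its closure. Each remaining component that contains a trapezoid gives one region, namely the closure of the union of its trapezoids.

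Let $U^+$ consist of the sampled pieces that belong to $Y$ or are adjacent to a trapezoid of $Y$. Then $|U^+|\le2|Y|$. Let $U$ be the set of unpaid pieces in $U^+$. Every piece of an $R_i$ is contained in a piece of $R$. Mark it paid exactly when the latter is paid or belongs to $U^+$.

*Sampled pieces.* Consider a sampled piece outside $U^+$. All its adjacent trapezoids belong to its own component, so it gives exactly one new piece and carries no edge of any $R_i$. Every nonvertical edge of an $R_i$ thus runs along edges of $R$ and pieces of $U^+$. This proves (b).

Along either side of a piece in $U^+$, consecutive trapezoids share a wall. So the region on that side can change only at a vertex of a trapezoid of $Y$. The pieces of $U^+$ therefore give at most $|U^+|+4|Y|\le6|Y|$ new pieces in total.

*Corners.* Let $Z$ consist of the vertices of the trapezoids of $Y$ and the ends of the pieces of $U^+$. Then $|Z|\le8|Y|$. We claim that a corner $z$ of any union $R'$ of the new regions lies in $Z$ or is a corner of $R$.

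Both a vertical and a nonvertical boundary segment of $R'$ leave $z$. Near $z$, the nonvertical one lies on an edge of $R$ or on a piece of $U^+$. There are two cases for the vertical one.

- It lies on the boundary of $R$. Then $z$ is a corner of $R$ or an end of that piece.
- It lies on a wall between different regions, and hence on a vertical side of a trapezoid $\tau\in Y$. If $z$ is not a vertex of $\tau$, then the edge or piece must end at $z$, because it cannot enter $\tau$.

This proves the claim. Consequently $R'$ has at most $B\kappa+8|Y|\le2B\kappa$ corners. A region coming from a component has $b(R_i)\le B\kappa/4+8|Y|+6|Y|\le B\kappa$. A trapezoid of $Y$ has $b(R_i)=4$. This proves (a).

*Unsampled pieces.* An unsampled piece can pass between regions only at walls bordering trapezoids of $Y$. If it meets $j$ such walls, it gives at most $j+1$ new pieces. By (5) and the cost of $Y$, the total load of these walls is at most
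$$c/\kappa+16B/\kappa\le C/(4\kappa)\le1/4.$$
The definition of $\mu$ now gives (d).

It also shows that at most $h/4$ of the new unpaid heavy pieces contain no anchor. In any one region, at most $h/4$ unpaid heavy pieces contain an anchor. This proves (c). □

**The approximation ratio.** Put $d=\lceil\log_2(2kH)\rceil$, $\kappa=Ckd$ and $K=\lceil2B\kappa\rceil$. Then $d=O(\log k)$ and $K=O(k\log k)$.

Start with $\Omega$, with all pieces unpaid. We have $b(\Omega)=4$, $F(\Omega)=\emptyset$ and $\omega(\Omega)\le\tilde w(\mathcal O)$. By (1), $h(\Omega)<2^d\le2^\kappa$. Apply Lemma 6 recursively until $h=0$. By (c), this takes at most $d$ levels.

Recurrence (4) can follow each division in $O(\kappa^2)$ rounds. Let $F'$ be $F(R)$ together with the owners of $U$, so $|F'|\le K$. Split off the states $(P'\cap R_i,F(R_i))$ one at a time, keeping $F'$ with the remainder. By (a) and Observation 5, all these pairs are states. By (b), the total amount paid in these splits is at most $\tilde w(U)$.

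Using Observation 5 at the leaves and (d) at the other nodes, we obtain, for a suitable $T=O(\kappa^2d)$,
$$f_T(P',\emptyset)\le(1+C/\kappa)^d\,\tilde w(\mathcal O)\le(1+2/k)\,\tilde w(\mathcal O).$$
By (1) and (3), the best cover found for the block has weight at most
$$\Big(\frac1k+\Big(1+\frac2k\Big)\Big(1+\frac5k\Big)\Big)w(\mathcal O)\le\Big(1+\frac9k\Big)w(\mathcal O).$$
We unite the covers of the blocks and return the best result over the $k$ shifts. By Observation 1, the ratio is at most $(1+3/k)(1+9/k)\le1+13/k\le1+\epsilon$.

**The running time.** Sort the coordinates of the points and of the extreme points of the disks once. For each shift, points and disks can then be distributed to blocks in $O(N)$ time by bucket sorting on ranks. Discarding redundant disks takes $(k\Delta)^{O(1)}$ time per disk. Each of the at most $m$ nonempty blocks takes $(k\Delta)^{O(k\log k)}$ time, including all choices of $W$, $i$ and $j$.

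If $N\ge1/\epsilon$, the total is $N^{O(k\log k)}$. If $N<1/\epsilon$, we use exhaustive search instead. This proves the main theorem.

**Theorem 7** *For congruent disks with arbitrary positive weights, arbitrary points, and $0<\epsilon\le\frac12$, a cover of weight at most $1+\epsilon$ times the optimum can be computed deterministically in*
$$O(N\log N)+N\,(\Delta/\epsilon)^{O(\frac1\epsilon\log\frac1\epsilon)}$$
*time. The running time is also at most $N^{O(\frac1\epsilon\log\frac1\epsilon)}$.*

### 3.2 Extensions

Suppose that a unit disk graph is given by weighted points, with two points adjacent when their distance is at most 1. Place at each point a disk of radius 1 with the weight of that point. The covers of the points are then exactly the dominating sets.

**Theorem 8** *Minimum weight dominating set in an $n$-vertex unit disk graph with given coordinates and positive weights has a deterministic $(1+\epsilon)$-approximation running in $n^{O(\frac1\epsilon\log\frac1\epsilon)}$ time.*

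For partial cover, we add a quota to each table.

- In Lemma 3, allow a strip to skip its next point, and let the configuration count the points finished without skipping. The schedule in that proof still works when the points not covered by $\mathcal S$ are skipped.
- Let $g(Q,q)$ be the least sum of the class optima over all ways of dividing the quota $q$ among the classes. Points without an incidence are ignored, and $g(Q,q)=0$ for $q\le0$. A knapsack recurrence computes this value.
- Put $f_0(X,F,q)=g\big(X\setminus\bigcup F,\ q-|X\cap\bigcup F|\big)$. In (4), minimize also over $q=q_1+q_2$.

Counts are added only over disjoint point sets, so every solution meets its quota. To cover $q\ge1$ points of a block, take $G$ and the best solution for $f_T(P',\emptyset,q')$ over all $q'\ge q-|P\setminus P'|$.

For the analysis, let $\mathcal O$ be optimal for this block and quota. Assign only the points of $P'$ that $\mathcal O$ covers, and let the quota of a region be the number of assigned points in it. Observation 5 holds with these quotas, by the same proof. Lemma 6 concerns only the spines and is unchanged. Hence each quota in each block is met within the factor $1+9/k$.

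A last knapsack recurrence divides the global quota among the blocks. Compare it with the division made by an optimal solution. The count behind Observation 1 again loses a factor of at most $1+3/k$ for the best shift.

**Theorem 9** *Weighted partial cover with congruent disks has a deterministic $(1+\epsilon)$-approximation running in $N^{O(\frac1\epsilon\log\frac1\epsilon)}$ time. The solution covers at least the required number of points.*

A strict budget can be handled by partial enumeration, in the manner of Khuller et al. (1999). Now let $k=\lceil2/\epsilon\rceil$, and suppose that an optimal solution covers $q^*$ points. If it has at most $k$ disks, enumeration finds it. Otherwise, order its disks greedily by the number of newly covered points, and let $\mathcal A$ be the first $k$ of them. Each later disk covers at most $q^*/k$ points missed by $\mathcal A$.

Try all choices of $\mathcal A$ and $q^*$. Delete the $q_0$ points covered by $\mathcal A$, and then all disks that cover more than $q^*/k$ of the remaining points. Apply Theorem 9 with quota $q^*-q_0$ and accuracy $1/k$. For the correct choice, this gives a set $\mathcal S$ with $w(\mathcal S)\le(1+1/k)(\beta-w(\mathcal A))$.

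Credit each remaining point covered by $\mathcal S$ to one disk of $\mathcal S$ covering it. Remove disks in increasing order of credit per unit weight, until the removed weight first reaches $w(\mathcal S)/k$. The disks left weigh at most $(1-1/k)w(\mathcal S)\le\beta-w(\mathcal A)$.

The disks removed before the last one carry at most a $1/k$ fraction of the credit, and the last one carries at most $q^*/k$. Together with $\mathcal A$, the disks left therefore cover at least
$$q_0+(1-1/k)(q^*-q_0)-q^*/k\ge(1-\epsilon)q^*$$
points. We return the best solution found that respects the budget.

**Theorem 10** *Budgeted maximum coverage with congruent disks of arbitrary positive weights has a deterministic $(1-\epsilon)$-approximation running in $N^{O(\frac1\epsilon\log\frac1\epsilon)}$ time. The solution does not exceed the budget.*

## 4 Conclusion

Minimum weight cover, weighted partial cover and budgeted maximum coverage with congruent disks all have approximation schemes running in $N^{O(\frac1\epsilon\log\frac1\epsilon)}$ time, with no restriction on the coordinates, the density or the ratio of the weights.

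For minimum weight cover, a factor $\log\frac1\epsilon$ still separates our exponent from the lower bound under Gap-ETH. It comes only from the number of levels at which Lemma 6 is applied, and we do not know whether it can be removed. The proof uses congruence, notably in Lemmas 2–4, so it makes no claim about disks of different radii.
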